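\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dz}{\operatorname{dz}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\LARGE \bf A Direct Proof of the Hybrid Synthesis Theorem for Saturated ADT Switched Systems, with a Corrected Region of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Wu and Yuan on hybrid output-feedback control of saturated switched linear systems under average dwell-time (ADT) switching.
Their linear matrix inequalities (LMIs), controller and dwell-time bound are unchanged.
The flow, reset and saturation LMIs are each evaluated at one vector of closed-loop signals, and the resulting scalar inequality is integrated.
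This proves exponential decay while the state remains in the stated region, local exponential stability, and the stated weighted $\mathcal{L}_2$-gain bound for a sufficiently fast weight, which may depend on the system and on the chatter bound $N_0$.
Two stronger readings of the theorem are false: the stated region need not lie in the region of attraction, and the weight cannot be fixed from the dwell-time parameters alone.
Attraction is proved when the Lyapunov level is reduced by the factor $\mu^{-N_0}$, where $\mu$ bounds the Lyapunov jumps.
An example shows that this factor is optimal for every integer $N_0\geq 1$.
\end{abstract}

\section{Introduction}
\label{Sec.Int}

Switching and actuator saturation occur together in many control systems, and each has its own Lyapunov technique.
For switching, one assigns a Lyapunov function to each mode.
If these functions decay at rate $\lambda_0$ and grow by at most a factor $\mu$ at a switch, then an average dwell time above $\ln(\mu)/\lambda_0$ preserves stability \cite{HesM99}.
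Zhai et al.\ \cite{ZhaHYM01} extended this argument to weighted $\mathcal{L}_2$ gains.
For saturation, one uses a sector condition on the deadzone that is valid in a Lyapunov ellipsoid \cite{GomT05,HuTZ06}.
When the two techniques are combined, a switch may place the state outside the active ellipsoid.
For discrete-time state feedback with a minimum dwell time, Dehghan \cite{Deh14} prevents this by making the Lyapunov value decrease from one switch to the next.

Output-feedback synthesis becomes convex under the change of variables of Scherer, Gahinet and Chilali \cite{SchGC97} and Masubuchi, Ohara and Suda \cite{MasOS98}.
Dai et al.\ \cite{DaiHTZ09} obtained LMI conditions for saturated plants by placing a deadzone loop in the controller.
Yuan and Wu \cite{YuaW15} made the ADT boundary condition convex by resetting the controller state.
Recently, Wu and Yuan \cite[Theorem~1]{WuY26} combined these constructions.

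The proof in \cite{WuY26}, which is the only one we know, follows the usual matrix route.
It forms nine closed-loop matrices, writes analysis inequalities for them using Schur complements, and matches these with the synthesis LMIs through three congruence transformations and a list of block identities.
It then relies on a polytopic lemma for the saturation and on \cite{ZhaHYM01} for the conclusion.
A compact version of the matrix route, for unsaturated impulsive systems, is given by Holicki and Scherer \cite{HolS19}.

Our aim is to go directly from the synthesis LMIs to the trajectories.
The paper makes two contributions.
The first is a proof consisting of three substitutions and a scalar integration, with no closed-loop matrices, analysis LMIs, Schur complements or external stability theorem.
Its coordinates are those underlying the congruence of \cite{SchGC97}.
The saving comes from applying the controller formula to signals, where a single addition performs the whole cancellation.

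The second contribution is to settle what the theorem can assert.
In \cite{WuY26} the system is said to be exponentially stabilized ``within'' an intersection $\Omega$ of ellipsoids, but it is not checked that the sector condition survives a switch.
We prove exponential decay within $\Omega$, local exponential stability with an explicit region of attraction, and the gain bound as defined in \cite{WuY26}, where the exponential weight may be chosen.
If ``within'' is taken to mean that every solution starting in $\Omega$ converges, then the assertion is false, even for a single switch.
The gain assertion is likewise false if the weight is required to be $e^{-\lambda_0t}$.

We write $\He\{M\}=M+M^T$ and use $\star$ for blocks determined by symmetry.
The column obtained by stacking $a$ and $b$ is $(a,b)$, and $\ell_m$ is the $m$th unit vector.
The Euclidean norm and its induced norm are $\|\cdot\|$, the $\mathcal{L}_2[0,\infty)$ norm is $\|\cdot\|_2$, and $\mathbf{I}[1,k]=\{1,\dots,k\}$.

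Section~\ref{Sec.Pre} contains the definitions and two elementary lemmas.
Section~\ref{Sec.Main} states and proves the theorem.
Section~\ref{Sec.Ex} gives the counterexample, and Section~\ref{Sec.Con} summarizes the results.

\section{Preliminaries}
\label{Sec.Pre}

Switching signals and trajectories are taken to be right-continuous.
Let $N_\sigma(T,t)$ count the switches of $\sigma$ in $(t,T]$.
The signal has average dwell time $\tau_a$ and chatter bound $N_0>0$ if $N_\sigma(T,t)\leq N_0+(T-t)/\tau_a$ for all $0\leq t\leq T$.
Counting on open intervals, as in \cite{WuY26}, gives the same class, because the bound is continuous in $T$.
For $\mu>1$, $\lambda_0>0$ and $\tau_a\geq\ln(\mu)/\lambda_0$, we have
\begin{equation}
\label{adt}
\mu^{N_\sigma(T,t)}\leq\mu^{N_0}e^{\lambda_0(T-t)} .
\end{equation}

Exponential stability has its usual meaning, which allows an overshoot constant (see Remark~\ref{rem:over}).
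As in \cite{WuY26}, a system with state $x$, disturbance $w$ and output $z$ has weighted $\mathcal{L}_2$ gain $\gamma$ if, for some $\lambda>0$ and some $\beta\in\mathcal{K}_\infty$,
\[
\int_0^\infty e^{-\lambda t}\|z\|^2dt\leq\beta(\|x(0)\|)+\gamma^2\|w\|_2^2 .
\]

The first lemma is the integrating-factor form of the ADT argument in \cite{HesM99,ZhaHYM01}.

\begin{lemma}
\label{lem:int}
Let $V$ be right-continuous and absolutely continuous between switches, with $V(t)\leq\mu V(t^-)$ at each switch.
If $\dot V+\alpha V\leq f$ almost everywhere on $(0,T)$, with $\alpha\in\mathbb{R}$ and $f$ integrable, then
\[
V(T)\leq\mu^{N_\sigma(T,0)}e^{-\alpha T}V(0)+\int_0^T\mu^{N_\sigma(T,t)}e^{-\alpha(T-t)}f(t)\,dt .
\]
\end{lemma}

\begin{proof}
The function $\mu^{-N_\sigma(t,0)}e^{\alpha t}V(t)$ has no upward jumps, and its derivative is at most $\mu^{-N_\sigma(t,0)}e^{\alpha t}f(t)$. Integrate from $0$ to $T$.
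\end{proof}

Let $\sat(u)$ clip each component $u_m$ to $[-\bar u_m,\bar u_m]$, where $\bar u_m>0$, and let $\dz(u)=u-\sat(u)$.
The controller below defines $u$ implicitly.
Solvability of this loop is tacit in \cite{WuY26}.
It is a known fact (see \cite{ZacT02,BlaGRZ23}), and we include a proof for completeness.

\begin{lemma}
\label{lem:loop}
Let $U>0$ be diagonal, and suppose that $E=U-D$ satisfies $\He\{E\}>0$.
Then the equations $u=g+Dv$, $\dz(u)=Uv$ have a unique solution $(u,v)$ for each $g$, and this solution is globally Lipschitz in $g$.
\end{lemma}

\begin{proof}
With $q=g-Ev$, we must solve $\dz(q+Uv)=Uv$.
This equation says that $|q_m|\leq\bar u_m$ and $q_mv_m=\bar u_m|v_m|$ for all $m$, so $U$ may be replaced in it by $\rho^{-1}I$ for any $\rho>0$.
It then reads $v=\rho\dz\big(g+(\rho^{-1}I-E)v\big)$.
Since $\dz$ is $1$-Lipschitz and $\|I-\rho E\|<1$ for small $\rho$, the right side is a uniform contraction in $v$ and is Lipschitz in $g$.
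\end{proof}

\section{Hybrid Control Synthesis}
\label{Sec.Main}

\subsection{Problem Statement}

In mode $i\in\mathbf{I}[1,N_p]$, the plant is
\begin{equation}
\label{plant}
\begin{bmatrix}\dot x_p\\ z\\ y\end{bmatrix}
=\begin{bmatrix}A_i&B_{1,i}&B_{2,i}\\ C_{1,i}&D_{11,i}&D_{12,i}\\ C_{2,i}&D_{21,i}&0\end{bmatrix}
\begin{bmatrix}x_p\\ w\\ \sat(u)\end{bmatrix},
\end{equation}
with state $x_p\in\mathbb{R}^n$, input $u\in\mathbb{R}^{n_u}$ and measurement $y$.
The controller has state $x_k\in\mathbb{R}^n$ and is given by
\begin{equation}
\label{controller}
(\dot x_k,u)=K_i\,(x_k,\dz(u),y),\qquad
x_k^+=\Delta_{ij}x_k\quad\mbox{at a switch from $i$ to $j$}.
\end{equation}
The closed-loop state is $x_{cl}=(x_p,x_k)$.
The design goals are regional exponential stability and a weighted $\mathcal{L}_2$ gain below $\gamma$ on the set $\mathcal{W}_s=\{w:\|w\|_2\leq s\}$.
The mode index is omitted from formulas that involve only one mode.

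\subsection{Hybrid Control Synthesis Condition}

The unknowns for each mode are symmetric $n\times n$ matrices $R,S$, a diagonal matrix $U>0$, and matrices $\hat A,\hat B_1,\hat B_2,\hat C,\hat D_1,\hat D_2$ and $\hat H=[\hat H_2\ \ \hat H_1]$ of compatible sizes.
For each pair $i\neq j$ there is also an $n\times n$ matrix $\hat\Delta_{ij}$.
Put
\[
\Pi=\begin{bmatrix}R&I\\ I&S\end{bmatrix},\qquad
\Gamma_{ij}=\begin{bmatrix}R_i&I\\ \hat\Delta_{ij}&S_j\end{bmatrix},
\]
\[
G=\begin{bmatrix}
AR+B_2\hat C&A+B_2\hat D_1C_2&B_2(\hat D_2-U)&B_1+B_2\hat D_1D_{21}&0\\
\hat A&SA+\hat B_1C_2&\hat B_2&SB_1+\hat B_1D_{21}&0\\
\hat C-\hat H_2&\hat D_1C_2-\hat H_1&\hat D_2-U&\hat D_1D_{21}&0\\
0&0&0&0&0\\
C_1R+D_{12}\hat C&C_1+D_{12}\hat D_1C_2&D_{12}(\hat D_2-U)&D_{11}+D_{12}\hat D_1D_{21}&0
\end{bmatrix}.
\]
The following are conditions (16)--(19) of \cite{WuY26}, block for block.
Only the subscripts are shortened; in particular, $\hat D_1$ and $\hat D_2$ are called $\hat D_{k11}$ and $\hat D_{k12}$ there.
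\begin{align}
\Phi_i:=\He\{G_i\}+\diag\{\lambda_0\Pi_i,\,0,\,-I,\,-\gamma^2I\}&<0,\label{LMI1}\\
\Pi_i&>0,\label{LMI2}\\
\begin{bmatrix}\mu\Pi_i&\star\\ \Gamma_{ij}&\Pi_j\end{bmatrix}&\geq0,\label{LMI3}\\
\begin{bmatrix}\bar u_m^2/s^2&\star\\ \hat H_i^T\ell_m&\Pi_i\end{bmatrix}&\geq0.\label{LMI4}
\end{align}

The controller is also that of \cite{WuY26}.
By \eqref{LMI2}, the matrix $I-RS$ is nonsingular, since $RSb=b$ implies $\Pi\,(-Sb,b)=0$.
Take any square factorization $I-RS=MN^T$ and set
\begin{align}
K&=\begin{bmatrix}N&SB_2\\ 0&I\end{bmatrix}^{-1}
\begin{bmatrix}\hat A-SAR&\hat B_2+SB_2U&\hat B_1\\ \hat C&\hat D_2&\hat D_1\end{bmatrix}
\begin{bmatrix}M^T&0&0\\ 0&U&0\\ C_2R&0&I\end{bmatrix}^{-1},\label{K}\\
\Delta_{ij}&=N_j^{-1}(\hat\Delta_{ij}-S_jR_i)M_i^{-T}.\label{Delta}
\end{align}
In mode $i$, define coordinates $\xi=(a,b)$ and a positive definite function $V_i$ by
\begin{equation}
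\label{coord}
x_p=R_ia+b,\qquad x_k=M_i^Ta,\qquad V_i(x_{cl})=\xi^T\Pi_i\xi .
\end{equation}
In the notation of \cite{WuY26}, $V_i=x_{cl}^TP_ix_{cl}$ and $\hat H_i\xi=H_ix_{cl}$.
The region considered there is
\[
\Omega=\bigcap_{i=1}^{N_p}\{x_{cl}:V_i(x_{cl})\leq s^2\}.
\]
Along a solution we write $V(t)=V_{\sigma(t)}(x_{cl}(t))$.

\begin{theorem}
\label{Theorem1}
Let $\gamma,\lambda_0,s>0$ and $\mu>1$.
Suppose that \eqref{LMI1}--\eqref{LMI4} hold for all modes $i\neq j$ and all $m\in\mathbf{I}[1,n_u]$, and use the controller \eqref{K}--\eqref{Delta}.
Then there is $\varepsilon\in(0,1)$ with the following property.
For every switching signal with $\tau_a\geq\ln(\mu)/\lambda_0$ and chatter bound $N_0>0$, every initial state and every $w\in\mathcal{L}_2$, the closed loop has a unique solution on $[0,\infty)$, and:
\begin{itemize}
\item[(a)] If $w=0$, then
\[
V(T)\leq\mu^{N_0}e^{-\varepsilon T}V(0)
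\]
whenever $V\leq s^2$ on $[0,T)$, and in particular for as long as the state remains in $\Omega$.
The bound holds for all $T$ if $V(0)\leq\mu^{-N_0}s^2$, so the origin is locally exponentially stable.
\item[(b)] For some $\lambda>0$ that depends only on the plant, the design and $N_0$,
\begin{equation}
\label{gain}
\int_0^\infty e^{-\lambda t}\|z\|^2dt\leq\gamma^2V(0)+(1-\varepsilon)\gamma^2\|w\|_2^2 .
\end{equation}
In particular, the weighted $\mathcal{L}_2$ gain on $\mathcal{W}_s$ is less than $\gamma$.
\item[(c)] If $V(0)+\|w\|_2^2\leq\mu^{-N_0}s^2$, then $V(t)\leq s^2$ for all $t$, and \eqref{gain} also holds with $e^{-\lambda t}$ replaced by $\mu^{-N_\sigma(t,0)}$, which is at least $\mu^{-N_0}e^{-\lambda_0t}$.
\end{itemize}
\end{theorem}

Parts (a) and (b) are the two assertions of \cite[Theorem~1]{WuY26}, in the sense explained in Section~\ref{Sec.Int}.
Part (c) is additional.

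\begin{proof}
Since $NM^T=I-SR$, the coordinates \eqref{coord} satisfy
\begin{equation}
\label{key}
\Pi\xi=(x_p,\ Sx_p+Nx_k).
\end{equation}

\emph{Flow.}
Put $v=U^{-1}\dz(u)$, $h=\hat H\xi$ and $r=y-C_2Ra=C_2b+D_{21}w$.
The last factor of \eqref{K} maps $(x_k,\dz(u),y)$ to $(a,v,r)$.
The controller equations are therefore
\begin{align*}
N\dot x_k+SB_2u&=(\hat A-SAR)a+(\hat B_2+SB_2U)v+\hat B_1r,\\
u&=\hat Ca+\hat D_2v+\hat D_1r .
\end{align*}
The third diagonal block of \eqref{LMI1} is $\He\{\hat D_2-U\}<0$.
By Lemma~\ref{lem:loop}, $\dot\xi$ is thus a globally Lipschitz function of $(\xi,w)$ that vanishes at zero, so solutions exist for all time and are unique.

Add $S\dot x_p=SA(Ra+b)+SB_1w+SB_2(u-Uv)$ to the first equation, and subtract $Uv$ from the second:
\begin{align*}
S\dot x_p+N\dot x_k&=\hat Aa+\hat B_2v+\hat B_1r+S(Ab+B_1w),\\
\sat(u)&=\hat Ca+(\hat D_2-U)v+\hat D_1r .
\end{align*}
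These equations and \eqref{plant} identify the rows of $G$.
For $\zeta=(a,b,v,w,\gamma^{-2}z)$,
\[
G\zeta=\big(\dot x_p,\ S\dot x_p+N\dot x_k,\ \sat(u)-h,\ 0,\ z\big),
\]
and the first two entries form $\Pi\dot\xi$ by \eqref{key}.
Choose $\varepsilon\in(0,1/3)$ such that $\Phi\leq-\varepsilon\diag\{\Pi,I,3I,0\}$ in every mode.
Evaluating this inequality at $\zeta$ gives
\begin{equation}
\label{flow}
\dot V+\lambda_0V+2v^T(\sat(u)-h)+\gamma^{-2}\|z\|^2-\|w\|^2
\leq-\varepsilon\big(V+\|v\|^2+3\|w\|^2\big).
\end{equation}

\emph{Reset.}
At a switch from $i$ to $j$, let $\xi$ be the old coordinates and $\xi^+$ the new ones.
By \eqref{key} and \eqref{Delta},
\begin{equation}
\label{jump}
\Pi_j\xi^+=\big(x_p,\ S_jx_p+(\hat\Delta_{ij}-S_jR_i)a\big)=\Gamma_{ij}\xi .
\end{equation}
Evaluating \eqref{LMI3} at $(\xi,-\xi^+)$ gives $\mu V-2V^++V^+\geq0$, that is, $V^+\leq\mu V$.

\emph{Saturation.}
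Evaluating \eqref{LMI4} at $(-s^2h_m/\bar u_m^2,\ \xi)$ gives $h_m^2\leq\bar u_m^2V/s^2$.
Also $v_m\sat(u)_m=\bar u_m|v_m|$.
Hence $v^T(h-\sat(u))\leq0$ when $V\leq s^2$, and in all cases
\[
2v^T(h-\sat(u))\leq2v^Th\leq\varepsilon\|v\|^2+cV,\qquad c=\|\bar u\|^2/(\varepsilon s^2).
\]
Thus \eqref{flow} yields
\begin{equation}
\label{master}
\dot V+(\lambda_0+\varepsilon-\delta)V+\gamma^{-2}\|z\|^2\leq(1-3\varepsilon)\|w\|^2,
\end{equation}
where $\delta=c$ is always allowed, and $\delta=0$ is allowed while $V\leq s^2$.

\emph{Integration.}
Drop the $z$ term from \eqref{master}.
Lemma~\ref{lem:int} and \eqref{adt} give
\begin{equation}
\label{bound}
V(T)\leq\mu^{N_0}e^{\delta T}\big(e^{-\varepsilon T}V(0)+(1-3\varepsilon)\|w\|_2^2\big),
\end{equation}
with $\delta=c$ always, and with $\delta=0$ if $V\leq s^2$ on $[0,T)$.
This proves the first statement of (a). The second follows from it and (c).

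For (c), suppose that $T=\inf\{t:V(t)>s^2\}$ is finite.
Right-continuity gives $V(T)\geq s^2>V(0)$, so $T>0$.
But then \eqref{bound} with $\delta=0$ gives $V(T)<s^2$, a contradiction.
Hence $V\leq s^2$ throughout, and \eqref{master} gives $\dot V\leq f:=(1-\varepsilon)\|w\|^2-\gamma^{-2}\|z\|^2$.
Since $V(T)\geq0$ for every $T$, Lemma~\ref{lem:int} with $\alpha=0$ shows that
\[
0\leq V(0)+\int_0^T\mu^{-N_\sigma(t,0)}f\,dt .
\]
Letting $T\to\infty$ proves (c).

For (b), the Lipschitz bound on $\dot\xi$ gives a constant $L>0$ such that $|\dot V|=|2\xi^T\Pi\dot\xi|\leq LV+\varepsilon\|w\|^2$ in every mode.
By \eqref{master} and \eqref{bound} with $\delta=c$,
\[
\gamma^{-2}\|z(t)\|^2\leq(L+c)\mu^{N_0}e^{ct}\big(V(0)+\|w\|_2^2\big)+(1-2\varepsilon)\|w(t)\|^2 .
\]
Multiply by $e^{-\lambda t}$, where $\lambda=c+(L+c)\mu^{N_0}/\varepsilon$, and integrate.
The first term contributes $\varepsilon(V(0)+\|w\|_2^2)$, and \eqref{gain} follows.
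\end{proof}

\begin{remark}
The exponent $\lambda$ in (b) may be large, so (c) is the more useful estimate for design.
If \eqref{LMI4} is imposed with $\mu^{N_0}s^2$ in place of $s^2$, then (a) gives exponential convergence from every point of the original $\Omega$, and (c) covers every $w\in\mathcal{W}_s$ from the zero initial state.
The modified conditions are still LMIs.
\end{remark}

\section{Illustrating Example}
\label{Sec.Ex}

This section is not needed for the proof.
It shows that the two stronger readings of the theorem fail.

Let $\lambda_0=s=\bar u=1$, $\mu>1$, $\omega>0$ and $\kappa>1$, and put
\[
Q_1=\diag\{1/\mu,1\},\qquad Q_2=Q_3=\diag\{1,1/\mu\},\qquad
J=\begin{bmatrix}0&1\\ -1&0\end{bmatrix}.
\]
The plant has three modes, a scalar input, and $y=z=x_p=(x_1,x_2)$.
In every mode $B_{1,i}=\frac12Q_i^{-1/2}$, and
\[
A_i=-I+\omega JQ_i,\quad B_{2,i}=0\quad(i=1,2),\qquad
A_3=\begin{bmatrix}\kappa-1&0\\ 0&-1\end{bmatrix},\quad
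B_{2,3}=\begin{bmatrix}\kappa\\ 0\end{bmatrix}.
\]
With $F_1=F_2=0$ and $F_3=[-1\ \ 0]$, each mode satisfies $\He\{(A+B_2F)Q^{-1}\}=-2Q^{-1}$.
In particular, the stabilizability and detectability assumption of \cite{WuY26} holds.

\paragraph{Feasibility.}
Choose
\begin{gather*}
R=M=Q^{-1},\quad S=2Q,\quad N=-Q,\quad U=\frac1{16\kappa^2},\quad
\hat\Delta_{ij}=Q_jR_i,\quad \hat H=[FR\ \ F],\\
\hat A=-A^T-I,\quad \hat B_1=-S(A+I),\quad \hat B_2=F^T,\quad
\hat C=FR+UB_2^T,\quad \hat D_1=0,\quad \hat D_2=0 .
\end{gather*}
Then $\Delta_{ij}=I$, $h=F_ix_p$, and
\[
V_i=x_p^TQ_ix_p+(x_p-x_k)^TQ_i(x_p-x_k).
\]
This gives \eqref{LMI2}, and \eqref{LMI4} follows from $h^2\leq V_i$.
By the identity \eqref{jump}, the quadratic form of \eqref{LMI3} at $(\xi,\xi')$ equals $\mu V_i-V_j+(\xi'+\xi^+)^T\Pi_j(\xi'+\xi^+)$.
It is nonnegative because $Q_j\leq\mu Q_i$.
Finally, the quadratic form of $\Phi$ at $(a,b,v,w,0)$ is
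\[
-a^TRa-2b^TQb-2Uv^2+2U(B_2^Ta)^2+w^T(R^{1/2}a+2Q^{1/2}b)-\|w\|^2 .
\]
Here $2U(B_2^Ta)^2\leq\frac18a^TRa$, and the last two terms sum to at most
\[
\tfrac14\|R^{1/2}a+2Q^{1/2}b\|^2\leq\tfrac34(a^TRa+2b^TQb).
\]
So the form is negative when $(a,b,v)\neq0$, and it equals $-\|w\|^2$ otherwise.
It is therefore negative definite, and \eqref{LMI1} holds for all sufficiently large $\gamma$.

\paragraph{Plant motion.}
In modes $1$ and $2$ the input has no effect, and $\eta=Q_i^{1/2}x_p$ obeys
\begin{equation}
\label{rot}
\dot\eta=(-I+\omega\mu^{-1/2}J)\eta+\tfrac12w .
\end{equation}
If $w=0$, the plant state reaches either prescribed coordinate axis after a positive time of at most $d=\pi\sqrt\mu/\omega$.
During this time $x_p^TQ_ix_p$ is multiplied by a factor of at least $e^{-2d}$.

In mode $3$ with $w=0$, we have $\dot x_1\geq(\kappa-1)x_1-\kappa$, and the same inequality holds for $-x_1$.
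Hence, once
\begin{equation}
\label{escape}
|x_1|>\kappa/(\kappa-1),
\end{equation}
$|x_1|$ grows at least as fast as a positive multiple of $e^{(\kappa-1)t}$, whatever input is applied.

\paragraph{The factor $\mu^{-N_0}$ is optimal.}
Fix an integer $N_0\geq1$ and a level $\theta\in(\mu^{-N_0},1)$, and let $w=0$.
Take $x_p(0)=x_k(0)$ to be a multiple of $(1,1)$ with $V_1=V_2=V_3=\theta$.
This is an interior point of $\Omega$.

Let $\sigma$ alternate between modes $1$ and $2$ for $N_0$ intervals, the last of them in mode $1$, and then remain in mode $3$.
Leave mode $1$ on the $x_1$-axis and mode $2$ on the $x_2$-axis.
The signal has $N_0$ switches in total, so it meets the ADT condition for every $\tau_a$.
Each switch multiplies $x_p^TQ_\sigma x_p$ by exactly $\mu$.
On entry to mode $3$, therefore,
\[
x_1^2\geq\theta\mu^{N_0}e^{-2N_0d}.
\]
Since $\theta\mu^{N_0}>1$, condition \eqref{escape} holds for large $\omega$ and $\kappa$, and the solution diverges.
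Thus $\Omega$ need not lie in the region of attraction, even when $N_0=1$, and the factor $\mu^{-N_0}$ in Theorem~\ref{Theorem1}(a) cannot be increased.

\paragraph{The weight cannot be prescribed.}
Take $\mu=36$ and $\kappa>2$, and start from the zero state in mode $1$.
The controllability Gramian of \eqref{rot} on $[0,2]$ is $\frac18(1-e^{-4})I$.
So a bounded disturbance supported on $[0,2]$, with energy $\frac89(1-e^{-4})^{-1}<1$, steers the plant to $\eta=(\frac13,0)$, that is, to $x_p=(2,0)$.
This disturbance lies in $\mathcal{W}_s$.

Switch to mode $3$ at $t=2$.
Then \eqref{escape} holds, and
\[
\int_0^\infty e^{-\lambda t}\|z\|^2dt=\infty\qquad\mbox{for every }\lambda\leq2(\kappa-1).
\]
This range includes $\lambda=\lambda_0$.
Since $\kappa$ can be arbitrarily large, no exponent that depends only on $\lambda_0$, $\mu$ and $N_0$ makes \eqref{gain} valid on all of $\mathcal{W}_s$.

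\begin{remark}
\label{rem:over}
The definition of exponential stability in \cite{WuY26} is printed without an overshoot constant, but one is needed.
In mode $1$ with $w=0$, $x_k=0$ and $x_p=(p,p)\neq0$, the derivative of $\|x_{cl}\|^2$ is $2p^2\big(\omega(1-1/\mu)-2\big)$, which is positive for large $\omega$.
\end{remark}

\section{Conclusions}
\label{Sec.Con}

Three substitutions turn the synthesis LMIs of \cite{WuY26} into one scalar differential inequality and one jump inequality.
These give exponential decay within $\Omega$, attraction from the level $\mu^{-N_0}s^2$, and a weighted $\mathcal{L}_2$ gain below $\gamma$ for a sufficiently fast weight, including in the boundary case $\tau_a=\ln(\mu)/\lambda_0$.
The LMIs do not imply attraction from all of $\Omega$.
For a given chatter bound, that property is obtained by replacing $s^2$ with $\mu^{N_0}s^2$ in the saturation LMI.

\end{document}
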